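# A Short Proof of the Sample Complexity Bound for Combinatorial Pure Exploration with Continuous and Separable Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Ok, Li and Chen (2018) showed that their COCI algorithm solves combinatorial pure exploration with continuous and separable rewards using $O(H\log(H/\delta))$ samples, where $H$ is the consistent optimality hardness. We give a short, direct proof of this theorem for the same algorithm, covering both means and variances, with a smaller explicit bound. The combinatorial part reduces to one identity comparing two decisions, and the only external tool is McDiarmid's inequality. We also state the tie-breaking convention implicit in the original proof and show that the theorem is false without it.

## 1 Introduction

In a pure exploration bandit problem, a player samples from $m$ unknown distributions until she can name the best decision with confidence $1-\delta$. The decision may be a single arm [2] or, in combinatorial pure exploration, a feasible set of arms with the largest total mean [3].

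Huang, Ok, Li and Chen [1] extended this problem to continuous and separable rewards (CPE-CS). Their main theorem states that, with probability at least $1-\delta$, the Consistently Optimal Confidence Interval (COCI) algorithm finds the optimal decision within

$$
2m+12H\ln(24H)+4H\ln\frac{4}{\tau\delta} \tag{1}
$$

samples. Here $H$ measures the hardness of the instance, and $\tau\in\{1,2\}$ depends on the estimator.

The core of their proof is an argument by contradiction that builds restricted decision classes, sets up two auxiliary optimization problems, and matches their solutions with outputs of the oracle. We show that these constructions are unnecessary. It suffices to compare two outputs of the oracle, whose reward difference turns out to be both nonnegative and nonpositive.

The other steps also shorten. One series replaces the union bound over rounds, arms and sample counts. One invariant replaces the case analysis of last plays, and it proves termination as well. We need neither the subsequence argument for $H<\infty$ nor the cited lemma for inverting a logarithm.

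Our contributions are (a) a short proof of the main theorem of [1], with a bound smaller than (1), and (b) a counterexample and a substitute bound for oracles that break ties arbitrarily.

**Related Work.** The closest work is [1], which contains the only earlier proof of (1) that we know. We keep its plan of bounding the plays of each arm on a confidence event, a plan also used in [3]. We also keep its idea of resetting the parameters of non-candidate arms to their true values. Other algorithms, with other hardness measures, have been analyzed for linear rewards [4, 5] and for bottleneck and monotone Lipschitz rewards [6].

The ingredients of our proof are classical. In mechanism design, the property in Lemma 1 is the group version [7] of *non-bossiness* [8], and its connection with maximizers of sums is studied in [9]. Pairing two optimality inequalities is the usual monotonicity argument of that field [10]. Indexing confidence events by sample counts is standard for bandits [2, 11], as is bounding a logarithm by a tangent line.

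## 2 Problem Definition

We use the model of [1]. Each arm $i\in[m]$ yields independent samples from an unknown distribution on $[0,1]$. Its parameter $\theta_i^*$ is the mean or the variance of that distribution. The player knows a finite decision class $\mathcal Y\subseteq\mathbb R^m$ and a *separable* reward

$$
r(\theta;y)=\sum_{j=1}^m r_j(\theta_j,y_j),\qquad \theta\in[0,1]^m,\ y\in\mathcal Y,
$$

which is continuous in $\theta$. She must identify the maximizer $y^*$ of $r(\theta^*;\cdot)$, which is assumed to be unique.

From $s$ samples of an arm, the mean and the variance have the unbiased estimators

$$
\frac1s\sum_{a=1}^s X_a
\qquad\text{and}\qquad
\frac1{s(s-1)}\sum_{a<b}(X_a-X_b)^2 .
$$

The second is the usual sample variance, since $\sum_{a<b}(X_a-X_b)^2=s\sum_aX_a^2-(\sum_aX_a)^2$. Put $\tau=2$ if variances are estimated, and $\tau=1$ otherwise.

A deterministic oracle returns a *leading optimal solution* $\phi(\theta)\in\arg\max_{y\in\mathcal Y}r(\theta;y)$. The standard example is the first maximizer in a fixed order, such as the lexicographic order. More generally, we allow any rule under which an arm has no say in a tie between decisions that agree on that arm:

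> **(T)** Suppose $\phi(\theta)$ and $\phi(\theta')$ are both optimal under $\theta$ and both optimal under $\theta'$. If $\theta$ and $\theta'$ differ only in coordinates where these two decisions agree, then $\phi(\theta)=\phi(\theta')$.

A fixed order satisfies (T), because it never selects the later of two tied decisions.

Although [1] asks only for determinism when defining the oracle, its proof relies on (T). The proof of its Lemma 2 uses that a leading solution stays leading when some of its coordinates are frozen, and that identical restricted problems have the same leading solution. Freezing the coordinates where $\phi(\theta)$ and $\phi(\theta')$ agree then gives (T). Section 4 shows that determinism alone does not suffice.

## 3 Solving CPE-CS

We first recall the algorithm. After $t$ samples in total, let $T_{i,t}$ be the number of samples from arm $i$, and let $\hat\theta_{i,t}$ be its estimate. Define

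$$
L_t=\ln\frac{4t^3}{\tau\delta},\qquad
\mathrm{rad}_{i,t}=\sqrt{\frac{L_t}{2T_{i,t}}},
$$

$$
\hat\Theta_t=\{\theta\in[0,1]^m:\ |\theta_i-\hat\theta_{i,t}|\le \mathrm{rad}_{i,t}\text{ for all }i\}.
$$

> **Algorithm 1 (COCI [1]).** Play every arm $\tau$ times. Then, for $t=\tau m,\tau m+1,\dots$:
>
> 1. Let the candidate set $C_{t+1}$ consist of the arms $i$ for which $\phi_i$ is not constant on $\hat\Theta_t$.
> 2. If $C_{t+1}=\emptyset$, stop and output the common value of $\phi$ on $\hat\Theta_t$.
> 3. Otherwise play, in round $t+1$, an arm $i\in C_{t+1}$ with the largest $\mathrm{rad}_{i,t}$.

**Definition 1 ([1]).** The *consistent optimality radius* of arm $i$ and the *consistent optimality hardness* are

$$
\Lambda_i=\inf\{\|\theta-\theta^*\|_\infty:\ \theta\in[0,1]^m,\ \phi_i(\theta)\ne y_i^*\},
\qquad H=\sum_{i=1}^m\Lambda_i^{-2}.
$$

We take $\inf\emptyset=1$, so that $\Lambda_i\le1$, as the proof in [1] also requires. Thus $H\ge m$. Moreover $H<\infty$, because the finitely many strict inequalities $r(\theta;y^*)>r(\theta;y)$, for $y\ne y^*$, hold at $\theta^*$ and hence near $\theta^*$.

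**Theorem 1.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, COCI stops and outputs $y^*$ after drawing*

$$
T\le 12H\ln(12H)+4H\ln\frac4{\tau\delta} \tag{2}
$$

*samples. In particular, $T$ is at most (1), and $T=O(H\log(H/\delta))$.*

Separability enters only through the following lemma.

**Lemma 1.** *If every $j\in[m]$ satisfies $\theta_j=\theta'_j$ or $\phi_j(\theta)=\phi_j(\theta')$, then $\phi(\theta)=\phi(\theta')$.*

*Proof.* Write $y=\phi(\theta)$ and $y'=\phi(\theta')$. Then

$$
0\le r(\theta;y)-r(\theta;y')=r(\theta';y)-r(\theta';y')\le0. \tag{3}
$$

The inequalities hold by optimality. The equality holds term by term: the $j$-th terms are identical if $\theta_j=\theta'_j$, and both vanish if $y_j=y'_j$. So both decisions are optimal under both parameters, and (T) gives $y=y'$. ∎

We use one concentration inequality.

**Fact 1 (McDiarmid [12]).** *Let $f$ be a function of $s$ independent random variables that changes by at most $1/s$ when any one of them is changed. Then $\Pr[|f-\mathbb Ef|\ge\varepsilon]\le2e^{-2s\varepsilon^2}$ for every $\varepsilon>0$.*

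Both estimators qualify. For the variance, each sample occurs in $s-1$ of the terms $(X_a-X_b)^2$, and these terms lie in $[0,1]$.

*Proof of Theorem 1.* **Confidence.** Draw an infinite sequence of samples from each arm in advance. By Fact 1, the estimate from the first $s\ge\tau$ samples of a given arm has error above $\sqrt{\ln(4ms^2/\delta)/(2s)}$ with probability at most $\delta/(2ms^2)$. Summed over all arms and all $s$, this is at most $\pi^2\delta/12<\delta$. Assume from now on that no such error occurs.

At every time $t\ge\tau m$ reached by the algorithm, $t^3/\tau\ge mT_{i,t}^2$ for all $i$. Hence $\theta^*\in\hat\Theta_t$, and the only possible output is $\phi(\theta^*)=y^*$.

**One play.** Suppose arm $i$ is played in round $t+1>\tau m$. Since $i$ is a candidate, some $\theta\in\hat\Theta_t$ has $\phi_i(\theta)\ne y_i^*$. Obtain $\theta'$ from $\theta$ by resetting $\theta_j$ to $\theta_j^*$ for every $j\notin C_{t+1}$.

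Both points lie in the box $\hat\Theta_t$, on which $\phi_j$ is constant for every reset coordinate $j$. Lemma 1 therefore gives $\phi_i(\theta')=\phi_i(\theta)\ne y_i^*$, and so

$$
\Lambda_i\le\|\theta'-\theta^*\|_\infty\le2\max_{j\in C_{t+1}}\mathrm{rad}_{j,t}=2\,\mathrm{rad}_{i,t}. \tag{4}
$$

Equivalently, $T_{i,t}\le2L_t/\Lambda_i^2$ just before the play.

**Counting.** The bounds $T_{i,t}\le2+2L_t/\Lambda_i^2$ hold for all arms at $t=\tau m$. Every later round preserves them, by (4) and because $L_t$ increases. Sum them over $i$ and apply $\ln x\le x-1$ to $x=t/(12H)$:

$$
\begin{aligned}
t&\le 2m+6H\ln t+2H\ln\frac4{\tau\delta}\\
&\le (2m-6H)+\frac t2+6H\ln(12H)+2H\ln\frac4{\tau\delta}.
\end{aligned}
$$

Since $m\le H$, every time $t$ reached by the algorithm is at most the right side of (2). Hence the algorithm stops within that many samples. ∎

## 4 Applying COCI with Arbitrary Tie-Breaking

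This section is not needed for Theorem 1. It describes what happens when (T) is dropped.

Let $\tilde\Lambda_i$ be the infimum of $\|\theta-\theta^*\|_\infty$ over all $\theta$ under which *some* optimal decision $y$ has $y_i\ne y_i^*$, again with $\inf\emptyset=1$. Put $\tilde H=\sum_i\tilde\Lambda_i^{-2}$.

**Proposition 1.**

*(a) For every deterministic maximization oracle, Theorem 1 holds with $\tilde H$ in place of $H$.*

*(b) For every $m\ge3$, there are a CPE-CS instance and a deterministic maximization oracle with $H=2m-1$ on which COCI always draws at least $m(m-1)$ samples.*

For fixed $\delta$ and $H=2m-1$, the bound (1) is $O(m\log m)$. Part (b) thus shows that any proof of (1) needs a tie-breaking convention. Both parts are proved in the appendix.

## 5 Future Work

The proof of Theorem 1 uses only two properties of $\phi$: it is constant near $\theta^*$, and it satisfies Lemma 1. COCI therefore identifies $\phi(\theta^*)$ within the bound (2) for any map with these properties, whether or not the map maximizes a reward. Finding approximation algorithms with these properties would be one approach to the question about approximation oracles raised in [1].

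## References

[1] W. Huang, J. Ok, L. Li, W. Chen. Combinatorial pure exploration with continuous and separable reward functions and its applications. *IJCAI*, 2018. Extended version: arXiv:1805.01685.

[2] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7, 2006.

[3] S. Chen, T. Lin, I. King, M. R. Lyu, W. Chen. Combinatorial pure exploration of multi-armed bandits. *NIPS*, 2014.

[4] L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*, 2017.

[5] T. Cao, A. Krishnamurthy. Disagreement-based combinatorial pure exploration: sample complexity bounds and an efficient algorithm. *COLT*, 2019.

[6] Y. Du, Y. Kuroki, W. Chen. Combinatorial pure exploration with bottleneck reward function. *NeurIPS*, 2021.

[7] M. O. Afacan. On the "group non-bossiness" property. *Economics Bulletin* 32(2), 2012.

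[8] M. Satterthwaite, H. Sonnenschein. Strategy-proof allocation mechanisms at differentiable points. *Review of Economic Studies* 48, 1981.

[9] S. Nath, A. Sen. Affine maximizers in domains with selfish valuations. *ACM Transactions on Economics and Computation* 3, 2015.

[10] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* 16, 1987.

[11] A. Slivkins. Introduction to multi-armed bandits. arXiv:1904.07272, Section 1.3.

[12] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

## Appendix A: Proofs for Section 4

*Proof of Proposition 1.* (a) We have $m\le\tilde H<\infty$ for the reasons given after Definition 1. In the step "One play", relation (3) shows without (T) that $\phi(\theta)$ is optimal under $\theta'$. Hence (4) holds with $\tilde\Lambda_i$ in place of $\Lambda_i$. The rest of the proof is unchanged.

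(b) Let every arm return $0$ always, and let the parameters be means. Thus $\theta^*=0$ and $\tau=1$. Put $\varepsilon=m^{-1/2}$ and $u=e_1+\dots+e_{m-1}$, where the $e_j$ are the unit vectors. Take

$$
\mathcal Y=\{0,e_1,u\},\qquad r(\theta;y)=(\theta_1-\varepsilon)y_1,\qquad
\phi(\theta)=
\begin{cases}
0&\text{if }\theta_1\le\varepsilon,\\
e_1&\text{if }\theta_1>\varepsilon,\ \theta_m<1,\\
u&\text{if }\theta_1>\varepsilon,\ \theta_m=1.
\end{cases}
$$

The reward is continuous and separable, $\phi$ always returns a maximizer, and $y^*=0$ is the unique optimum under $\theta^*$. We have $\Lambda_1=\varepsilon$ and $\Lambda_i=1$ for $i\ge2$, so $H=2m-1$.

Arm $m$ is never a candidate, because $\phi_m\equiv0$. Since $L_t>2$, its confidence interval is always $[0,1]$. If $\mathrm{rad}_{1,t}>\varepsilon$, then $\phi$ takes both values $0$ and $u$ on $\hat\Theta_t$, so $C_{t+1}=[m-1]$. Otherwise $\phi\equiv0$ on $\hat\Theta_t$, and COCI stops.

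Every round after initialization therefore plays a least-played arm of $[m-1]$, and the counts of these arms differ by at most one. Stopping requires $T_{1,t}\ge L_t/(2\varepsilon^2)>m$. By then each of the $m-1$ arms has been played at least $m$ times. ∎
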